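# A Short Proof of Regret Optimality for Optimistic Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic Gittins index of Farias and Gutin (2022) approximates the Gittins index by revealing an arm's mean after $K$ pulls. Their main theorem states that, with discount factor $1-1/t$ at time $t$, the resulting policy attains the Lai-Robbins bound on Bernoulli bandits with uniform priors. We give a short, self-contained proof. The definition of the index shows directly that its position relative to a threshold is controlled by one ratio of posterior expectations. For the optimal arm, the Cauchy-Schwarz inequality and the exact mean of a likelihood ratio show that this ratio decays geometrically in expectation. For a suboptimal arm, Hoeffding's inequality shows that it grows at the Kullback-Leibler rate. The proof needs no induction on $K$ and no Beta-Binomial identities, and it applies to every prior with full support. One additional lemma makes the bound uniform in $K$ and extends it to the exact Gittins index, as Farias and Gutin conjectured.

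**Keywords:** multiarmed bandits • Gittins index • regret • likelihood ratios

## 1. Introduction

In the multiarmed bandit (MAB) problem, a decision maker repeatedly samples one of several arms with unknown means and tries to earn almost as much as the best arm would. There are two classical standards of success. A Bayesian who discounts rewards at a fixed rate should follow the Gittins index. A frequentist asks that regret grow no faster than the logarithmic lower bound of Lai and Robbins (1985).

Farias and Gutin (2022) connected the two. They introduced the optimistic Gittins index (OGI), which looks ahead $K$ steps, and let the discount factor increase with time. Their theorem 1 says that this policy attains the Lai-Robbins bound on Beta-Bernoulli bandits for every finite $K$. Its proof uses 11 lemmas and two appendices, which address two difficulties:

1. Implicit Indices: The index solves an equation involving an optimal stopping problem. The original analysis establishes monotonicity in $K$ and several properties of the continuation value, and then inducts on $K$ through the Bellman equation.

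2. Underestimation of the Optimal Arm: The expected number of periods in which the best arm has a low index must be shown to be finite. The original analysis converts Beta tails into Binomial tails and estimates ratios of the latter by the method of types.

This paper avoids both sets of calculations. Our contributions are the following:

1. A Direct Comparison: Let $Q$ be the posterior expected shortfall of an arm's mean below a threshold, divided by its expected excess above it. At time $t$, an index at or above the threshold forces $Q\le t$, and an index below it forces $t<KQ$. The main proof needs nothing else about the index.

2. A Geometric Series: For the optimal arm, $Q$ is at most a constant times an average of likelihood ratios. After $n$ pulls, each of these has an expectation that is exactly the $n$th power of a number less than one. The second difficulty thus reduces to summing a geometric series.

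3. A Stronger Conclusion: The proof gives the original bound for every horizon and every prior with full support. A separate random walk lemma removes the dependence on $K$ and covers the exact Gittins index, which answers the first open question in section 6 of Farias and Gutin (2022).

### 1.1. Relevant Literature

We group the closest work by the part of the argument it bears on.

**1.1.1. Regret Optimality and the Bandit Problem.** Lai and Robbins (1985) identified the optimal constant in front of $\log T$. It is standard to split the pulls of a suboptimal arm according to whether the optimal arm's index lies below a threshold (Garivier and Cappé 2011). Farias and Gutin use this split, and so do we. To count the periods of underestimation, we bound how long they can last at each fixed sample size and then sum over sample sizes. We take this device from Honda (2019), who applies it to KL-UCB+ and traces it to his work with Takemura.

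**1.1.2. Bayesian Bandit Algorithms.** Agrawal and Goyal (2013) analyze Thompson sampling by summing, over sample sizes, the expected posterior odds that the optimal arm lies below a threshold. Their estimate is the closest relative of our Lemma 2. It is proved for the uniform prior by splitting a Binomial sum into four ranges and applying sharp tail estimates. Kaufmann (2018) bounds posterior tails for general priors by working directly with the likelihood, and our Lemma 3 is a crude argument of that kind.

The two ingredients of Lemma 2 are also familiar. Expectations of likelihood ratios under a third parameter value are classical in sequential testing (Wald 1947). The case in which that expectation equals one underlies the martingale that Liu and Li (2016) use for Thompson sampling. Bounding the denominator of a posterior by convexity is a standard step in Bayesian asymptotics (Ghosal et al. 2000).

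**1.1.3. Gittins Index and Its Approximations.** The index is due to Gittins (1979), and its retirement formulation to Whittle (1980). The OGI first appeared in Gutin and Farias (2016), with a regret bound for $K=1$. The journal version contains the only proof for general $K$ that we know of.

For Gaussian arms, Lattimore (2016) and Russo (2021) bound Gittins indices from above by letting the player act as if the mean were revealed after one pull, and from below by evaluating a particular stopping rule. Our Lemmas 1 and 4 follow this pattern. Like Russo's rule, the one in Lemma 1 explores for a fixed time. Like Lattimore's, the one in Lemma 4 stops quickly on a bad arm and has a good chance of never abandoning a good one. Lattimore obtains logarithmic regret for a known horizon, without the optimal constant. We know of no earlier proof that the exact Gittins index with discount factor $1-1/t$ is regret optimal.

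### 1.2. Structure of the Paper

Section 2 fixes notation. Section 3 defines the index and compares it with the ratio $Q$. Section 4 proves the regret bound and then extends it to the exact Gittins index. Section 5 lists open questions. The appendix is needed only for the extension.

## 2. Model and Preliminaries

### 2.1. Arms and Policies

There are $A$ arms with means $\boldsymbol\theta=(\theta_1,\dots,\theta_A)\in(0,1)^A$, and $\theta^*=\max_i\theta_i$. The $s$th pull of arm $i$ yields $X_{i,s}\sim\mathrm{Bernoulli}(\theta_i)$, and all these variables are independent. We write $S_{i,n}=X_{i,1}+\dots+X_{i,n}$. The inequality of Hoeffding (1963) states that, for $n\ge1$ and $r>0$,

$$\mathbb P\big(|S_{i,n}/n-\theta_i|>r\big)\le 2e^{-2nr^2}.\tag{1}$$

A policy $\pi$ chooses one arm in each period $t=1,2,\dots$ on the basis of past observations. We let $N_i(t)$ count the pulls of arm $i$ in the first $t$ periods.

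### 2.2. Frequentist Regret and Regret Optimality

The symbols $\mathbb P$ and $\mathsf E$ without subscripts refer to the fixed vector $\boldsymbol\theta$. The regret of $\pi$ is

$$\mathrm{Regret}(\pi,T,\boldsymbol\theta)=\sum_{i}(\theta^*-\theta_i)\,\mathsf E[N_i(T)].$$

Let $d(x,z)=x\log\frac xz+(1-x)\log\frac{1-x}{1-z}$. Lai and Robbins (1985) showed that a policy whose regret is $o(T^a)$ for every $a>0$ and every $\boldsymbol\theta$ must satisfy

$$\liminf_{T\to\infty}\frac{\mathrm{Regret}(\pi,T,\boldsymbol\theta)}{\log T}\ge\sum_{i:\,\theta_i<\theta^*}\frac{\theta^*-\theta_i}{d(\theta_i,\theta^*)}.$$

A policy with a matching upper bound is called *regret optimal*. Our proofs do not use the lower bound.

### 2.3. Bayesian Bandits

The policy places a prior $q$ on each arm's mean. Throughout, we assume that $q$ has *full support*: every subinterval of $[0,1]$ of positive length has positive mass. The uniform prior, Beta$(1,1)$, is an example. After $n$ pulls of arm $i$, the likelihood and the posterior are

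$$L_{i,n}(u)=u^{S_{i,n}}(1-u)^{n-S_{i,n}},\qquad y_{i,n}(du)\propto L_{i,n}(u)\,q(du),$$

with $0^0=1$. We call the posterior the *state* of the arm. Every state has full support.

## 3. Optimistic Gittins Index Algorithm

### 3.1. The Index and the Policy

Consider one arm in state $y$. Under $\mathsf E_y$, its mean $R$ has law $y$, and given $R$, the rewards $X_1,X_2,\dots$ are independent $\mathrm{Bernoulli}(R)$ variables. A player pulls the arm between one and $K$ times and then retires on $\lambda$ per period. A player who makes all $K$ pulls learns $R$ and retires on $\max(\lambda,R)$ instead.

For $\gamma\in[0,1)$, the *optimistic Gittins index* $v^K_\gamma(y)$ is the solution $\lambda$ of

$$\frac{\lambda}{1-\gamma}=\sup_{1\le\tau\le K}\mathsf E_y\left[\sum_{s=1}^{\tau}\gamma^{s-1}X_s+\frac{\gamma^\tau}{1-\gamma}\Big(\lambda+\mathbb 1\{\tau=K\}(R-\lambda)^+\Big)\right],\tag{2}$$

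where $\tau$ ranges over stopping times of the rewards. This is equation (3) of Farias and Gutin (2022).¹ With $K=\infty$ and $\gamma^\infty=0$, it defines the Gittins index.

At time $t$, the policy $\pi^{\mathrm{OG},K}$ pulls an arm that maximizes

$$v_{i,t}=v^K_{\gamma_t}\big(y_{i,N_i(t-1)}\big),\qquad \gamma_t=1-1/t.$$

Ties may be broken in any way.

### 3.2. Comparing the Index with a Threshold

The event $\{\tau\ge s\}$ depends only on $X_1,\dots,X_{s-1}$, so replacing $X_s$ by $R$ does not change the expectation in (2). After multiplying by $1-\gamma$ and subtracting $\lambda$, that equation reads $G(\lambda)=0$, where

$$G(\lambda)=\sup_{1\le\tau\le K}\mathsf E_y\Big[\big(1-\gamma^\tau\mathbb 1\{\tau<K\}\big)(R-\lambda)^+-\big(1-\gamma^\tau\big)(\lambda-R)^+\Big].\tag{3}$$

Both weights in (3) lie in $[1-\gamma,1]$. Each expectation, and hence $G$, therefore decreases in $\lambda$ at a rate between $1-\gamma$ and $1$. It follows that $G$ has a unique zero, and that $v^K_\gamma(y)\ge\eta$ if and only if $G(\eta)\ge0$.

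For a threshold $\eta\in(0,1)$, define

$$Q(y)=\frac{\mathsf E_y[(\eta-R)^+]}{\mathsf E_y[(R-\eta)^+]}.$$

**Lemma 1.** *Let $\gamma=1-1/t$ for a real number $t\ge1$.*

*(a) If $K\le\infty$ and $v^K_\gamma(y)\ge\eta$, then $Q(y)\le t$.*

*(b) If $K<\infty$ and $v^K_\gamma(y)<\eta$, then $t<K\,Q(y)$.*

**Proof.** Both claims follow from

$$\mathsf E_y[(R-\eta)^+]-\frac Kt\,\mathsf E_y[(\eta-R)^+]\;\le\;G(\eta)\;\le\;\mathsf E_y[(R-\eta)^+]-\frac1t\,\mathsf E_y[(\eta-R)^+].$$

The upper bound holds because the weights in (3) lie in $[1/t,1]$. For the lower bound, with $K$ finite, take $\tau=K$ and use $1-\gamma^K\le K/t$. □

## 4. Analysis and Regret Bounds

For $q=\mathrm{Beta}(1,1)$, the following result is theorem 1 of Farias and Gutin (2022), with their threshold $T^*$ equal to one.

**Theorem 1.** *Let $\epsilon>0$, $K\in\mathbb N$, and $\boldsymbol\theta\in(0,1)^A$. There is a constant $C=C(\epsilon,\boldsymbol\theta,K,q)$ such that, for all $T\ge1$,*

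$$\mathrm{Regret}\big(\pi^{\mathrm{OG},K},T,\boldsymbol\theta\big)\le\sum_{i:\,\theta_i<\theta^*}\frac{(1+\epsilon)^2(\theta^*-\theta_i)}{d(\theta_i,\theta^*)}\log T+C.\tag{4}$$

**Proof.** Label the arms so that $\theta_1=\theta^*$, and fix an arm $i$ with $\theta_i<\theta_1$. Put $D=d(\theta_i,\theta_1)/(1+\epsilon)^2$. By continuity, we can choose the threshold $\eta\in(\theta_i,\theta_1)$ so that $d(\theta_i,\eta)>D$.

Suppose that arm $i$ is pulled at a time $t\le T$. Then $v_{1,t}<\eta$ or $v_{i,t}\ge\eta$. In the second case, Lemma 1(a) gives $Q(y_{i,n})\le T$ for $n=N_i(t-1)$. Different pulls of arm $i$ have different values of $n$, so

$$N_i(T)\le\underbrace{\#\{t\ge1:\ v_{1,t}<\eta\}}_{U}+\underbrace{\#\{n\ge0:\ Q(y_{i,n})\le T\}}_{V}.\tag{5}$$

We bound the two terms in turn.

**Lemma 2** (Bound on Term $U$)**.** *Let $\delta=(\theta_1-\eta)/3$, $I=[\eta+\delta,\eta+2\delta]$, and $Z_n=y_{1,n}([0,\eta))/y_{1,n}(I)$. Then*

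$$\sum_{n\ge0}\mathsf E[Z_n]\le\frac1{4\delta^2q(I)}\qquad\text{and}\qquad\mathsf E[U]\le\frac{K}{4\delta^3q(I)}.$$

**Proof.** Write $L=L_{1,n}$. By the Cauchy-Schwarz inequality, $q(I)^2\le\int_IL\,dq\cdot\int_I(1/L)\,dq$. Hence

$$Z_n=\frac{\int_{[0,\eta)}L\,dq}{\int_IL\,dq}\le\frac1{q(I)^2}\int_{[0,\eta)}\int_I\frac{L(u)}{L(w)}\,q(dw)\,q(du).$$

The integrand is a product of $n$ independent, identically distributed factors. For $u\in[0,\eta)$ and $w\in I$,

$$\mathsf E\left[\frac{L(u)}{L(w)}\right]=\left(\theta_1\frac uw+(1-\theta_1)\frac{1-u}{1-w}\right)^n=\left(1-\frac{(w-u)(\theta_1-w)}{w(1-w)}\right)^n\le(1-4\delta^2)^n,\tag{6}$$

because $w-u\ge\delta$, $\theta_1-w\ge\delta$, and $w(1-w)\le1/4$. Thus $\mathsf E[Z_n]\le(1-4\delta^2)^n/q(I)$, and summing over $n$ gives the first claim.

Next, $(\eta-R)^+\le\mathbb 1\{R<\eta\}$ and $(R-\eta)^+\ge\delta\,\mathbb 1\{R\in I\}$, so $Q(y_{1,n})\le Z_n/\delta$. By Lemma 1(b), every $t$ counted by $U$ is less than $(K/\delta)\sup_nZ_n$. Therefore $U\le(K/\delta)\sum_nZ_n$, which gives the second claim. □

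**Lemma 3** (Bound on Term $V$)**.** *There is a constant $C'=C'(\theta_i,\eta,D,q)$ such that $\mathsf E[V]\le(\log T)/D+C'$ for every real $T\ge1$.*

**Proof.** The function $f(x,u)=x\log\frac u\eta+(1-x)\log\frac{1-u}{1-\eta}$ is continuous on $(0,1)^2$, and $f(\theta_i,\theta_i)=d(\theta_i,\eta)>D$. Choose $r>0$ so that $J=[\theta_i-r,\theta_i+r]$ lies in $(0,\eta)$ and $f\ge D$ on $J\times J$.

Suppose that $n\ge1$ and $x=S_{i,n}/n\in J$, and write $L=L_{i,n}$. For $u\in J$, we have $L(u)=e^{nf(x,u)}L(\eta)\ge e^{nD}L(\eta)$. For $u\ge\eta$, we have $L(u)\le L(\eta)$, because $L$ decreases on $[x,1]$. Consequently,

$$Q(y_{i,n})=\frac{\int(\eta-u)^+L(u)\,q(du)}{\int(u-\eta)^+L(u)\,q(du)}\ge c\,e^{nD},\qquad\text{where } c=\int_J(\eta-u)\,q(du)\in(0,1).$$

So an integer $n>\log(T/c)/D$ can be counted by $V$ only if $S_{i,n}/n\notin J$. By (1),

$$\mathsf E[V]\le1+\frac{\log(T/c)}{D}+\sum_{n\ge1}2e^{-2nr^2}.\qquad\square$$

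By (5) and the two lemmas, $\mathsf E[N_i(T)]$ is at most $(\log T)/D$ plus a constant. Multiplying by $\theta^*-\theta_i$ and summing over the suboptimal arms proves (4). □

Inequality (5) and the bound $U\le(K/\delta)\sum_nZ_n$ hold on every sample path, and we compute expectations only at deterministic sample sizes. We therefore never need the law of the number of successes in an adaptively chosen number of pulls, which step (D.13) of the original proof treats as Binomial.

### 4.1. Generalizations: The Exact Gittins Index and a Tuning Parameter

Finiteness of $K$ was used only through Lemma 1(b). A different stopping rule gives a substitute that does not involve $K$: retire as soon as the average of the new rewards falls below $\eta$.

**Lemma 4.** *Let $K\in\mathbb N\cup\{\infty\}$, and let $\gamma=1-1/t$ for a real number $t\ge1$. If $v^K_\gamma(y)<\eta$, then*

$$t\;\mathsf E_y\big[((R-\eta)^+)^2\big]<y([0,\eta)).$$

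**Proof.** See Appendix A. □

We can also allow the shifted discount schedule that Farias and Gutin use in their experiments.

**Theorem 2.** *Let $\epsilon>0$ and $\boldsymbol\theta\in(0,1)^A$. There is a constant $C=C(\epsilon,\boldsymbol\theta,q)$ with the following property. For every $K\in\mathbb N\cup\{\infty\}$, $\alpha\ge0$, and $T\ge1$, the index policy with look-ahead $K$ and discount factors $\gamma_t=1-1/(t+\alpha)$ has regret at most*

$$\sum_{i:\,\theta_i<\theta^*}\frac{(1+\epsilon)^2(\theta^*-\theta_i)}{d(\theta_i,\theta^*)}\log(T+\alpha)+C.$$

*In particular, the exact Gittins index policy with $\gamma_t=1-1/t$ is regret optimal.*

**Proof.** Keep the notation of the previous proof. By Lemma 1(a), inequality (5) holds with $T+\alpha$ in place of $T$ in the definition of $V$. Lemma 3 then gives $\mathsf E[V]\le\log(T+\alpha)/D+C'$.

If $v_{1,t}<\eta$ and $n=N_1(t-1)$, then Lemma 4 gives $(t+\alpha)\,\delta^2\,y_{1,n}(I)<y_{1,n}([0,\eta))$, so $t<Z_n/\delta^2$. Hence $U\le\delta^{-2}\sum_nZ_n$. The first claim of Lemma 2 does not involve the policy, and it yields $\mathsf E[U]\le1/(4\delta^4q(I))$. Neither this constant nor $C'$ depends on $K$ or $\alpha$. Summing over the arms as before completes the proof. □

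## 5. Conclusions

The regret optimality of optimistic Gittins indices follows from the behavior of one posterior ratio, which is summable in expectation for the optimal arm and grows at the Kullback-Leibler rate for the others. The look-ahead and the prior do not affect the leading constant, even when the look-ahead is infinite.

We leave two questions open. First, we have not optimized the additive constant, and it would be useful to know the true second-order term of the regret. Second, the calculation in (6) has an analogue in any one-parameter exponential family, but our estimates also use bounded rewards. It remains to determine which priors allow an equally short argument for unbounded rewards.

## Appendix A. Proof of Lemma 4

**Proof.** Let $W_m=\sum_{s=1}^m(X_s-\eta)$, with $W_0=0$, and let $\sigma=\inf\{m\ge1:W_m<0\}$. Write $\mathbb P_u$ and $\mathsf E_u$ for probability and expectation given $R=u$. We need two standard facts about this random walk.

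*Claim 1: If $u<\eta$, then $(\eta-u)\,\mathsf E_u[\sigma]\le1$.*

The walk is nonnegative before time $\sigma$ and its steps are at least $-1$, so $W_{\sigma\wedge m}\ge-1$. Because $X_s$ is independent of $\{\sigma\ge s\}$, we have Wald's identity, $\mathsf E_u[W_{\sigma\wedge m}]=(u-\eta)\,\mathsf E_u[\sigma\wedge m]$. Letting $m\to\infty$ proves the claim.

*Claim 2: $\mathbb P_u(\sigma=\infty)\ge u-\eta$.*

We use the duality argument of Feller (1971, section XII.2). The running maximum of $W$ can rise at step $k$ only if $W_k\ge W_j$ for all $0\le j<k$, and it then rises by at most one. Reversing the order of $X_1,\dots,X_k$ shows that this condition has probability $\mathbb P_u(\sigma>k)$. Therefore

$$m(u-\eta)=\mathsf E_u[W_m]\le\mathsf E_u\Big[\max_{0\le k\le m}W_k\Big]\le\sum_{k=1}^m\mathbb P_u(\sigma>k).$$

Dividing by $m$ and letting $m\to\infty$ proves the claim.

Now take $\tau=\sigma\wedge K$ in (3). The first weight is nonnegative and equals one on $\{\sigma=\infty\}$. The second weight is at most $\sigma/t$. Conditioning on $R$ and applying the two claims, we obtain

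$$\begin{aligned}G(\eta)&\ge\int_{(\eta,1]}(u-\eta)\,\mathbb P_u(\sigma=\infty)\,y(du)-\frac1t\int_{[0,\eta)}(\eta-u)\,\mathsf E_u[\sigma]\,y(du)\\&\ge\mathsf E_y\big[((R-\eta)^+)^2\big]-\frac1t\,y([0,\eta)).\end{aligned}$$

If $v^K_\gamma(y)<\eta$, then $G(\eta)<0$, and the lemma follows. □

## Endnote

¹ Farias and Gutin write the terminal payoff as $\max(\lambda,R')$, where $R'$ is drawn from the posterior after $K-1$ rewards. Those rewards determine the event $\{\tau=K\}$, and given them, $R$ has the same law as $R'$. The two expectations therefore agree. Their appendix also refers to predictable stopping times. Our proofs of Lemma 1 and Theorem 1 apply unchanged to any class of stopping times that contains the constant $K$, so they cover that reading too. Lemma 4 and Theorem 2 use ordinary stopping times, as in the usual definition of the Gittins index.
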